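# Expansion minima are global optima for perturbed Potts models (one label at a time)

Claude

*Autonomous unpublished manuscript*

## Abstract

Lang, Sontag, and Vijayaraghavan proved that every local minimum of $\alpha$-expansion in a Potts model becomes a global minimum when the weights of its uncut edges are doubled, and that the local LP relaxation is tight on the resulting instance. We give a short, self-contained proof of both claims. Local optimality yields one inequality for each label, and adding these inequalities gives the theorem. The proof needs no rounding lemma, optimal LP solution, or duality, and it treats cut and uncut edges with the same formula.

## 1 Introduction

The $\alpha$-expansion algorithm of Boykov et al. (2001) is a standard method for approximate MAP inference in Markov random fields. It is a local search whose moves assign a single label to an arbitrary set of nodes. For Potts models it guarantees a 2-approximation, but on computer vision problems its output is often nearly optimal.

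Lang et al. (2021a) explained this behavior with a structural theorem. Whatever labeling the algorithm returns is *exactly* optimal after each edge weight is multiplied by a suitable factor in $[1,2]$. That labeling is even optimal among *fractional* labelings, which lets them bound the error of all expansion minima with a linear program.

They give two proofs. A combinatorial argument establishes optimality among ordinary labelings. The full theorem takes a longer argument, which mixes an optimal LP solution with the current labeling and analyzes a randomized rounding of the mixture. *Does the fractional statement really require the extra work?*

In this work, we show that it requires only one additional line. We bound the effect of an expansion on an edge by counting how many of its endpoints the move selects. The resulting inequality extends from sets to fractional sets, and its sum over the labels is the full theorem.

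## 2 Preliminaries

We begin with notation, following Lang et al. (2021a). A *Potts instance* $\theta$ on a finite graph $G=(V,E)$ with labels $[k]$ has node costs $\theta_u(i)\in\mathbb R$ and edge costs $\theta_{uv}(i,j)=w_{uv}\,\mathbb I[i\ne j]$, where $w_{uv}\ge0$.

A point $y$ of the *local polytope* $L(G)$ consists of a probability distribution $y_u$ on $[k]$ for each node, and a probability distribution $y_{uv}$ on $[k]^2$ with marginals $y_u$ and $y_v$ for each edge. Its objective is

$$
\langle\theta,y\rangle=\sum_{u\in V}\sum_{i}\theta_u(i)\,y_u(i)+\sum_{uv\in E}w_{uv}\sum_{i\ne j}y_{uv}(i,j).
$$

We identify a labeling $x:V\to[k]$ with the point of $L(G)$ made of the corresponding point masses. A *MAP solution* is a labeling of least objective. The *local LP relaxation* minimizes the objective over all of $L(G)$, and it is *tight* if some labeling attains that minimum.

### 2.1 Expansion

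An *$\alpha$-expansion* of $x$ selects a set of nodes, gives them the label $\alpha$, and leaves the rest unchanged. The selected set may include nodes already labeled $\alpha$. We call $x$ an *expansion minimum* if no expansion, for any label, has strictly smaller objective.

## 3 Related work

### 3.1 Perturbation stability and certified algorithms

Theorems 1 and 2 below are Theorems 2 and 3 of Lang et al. (2021a). They say that $\alpha$-expansion is a *certified* algorithm in the sense of Makarychev and Makarychev (2020). The original proof refines the analysis of stable instances in Lang et al. (2018), which adapts the $\epsilon$-close rounding of Angelidakis et al. (2017). Lang et al. (2021b) use the same technique for LP recovery. Section 5 compares this approach with ours.

The idea of adding one local optimality inequality per label comes from the approximation bound of Boykov et al. (2001). It also drives the combinatorial proof in Lang et al. (2021a, Appendix A.1), which does not give LP tightness.

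### 3.2 Primal-dual and rounding-based graph cuts

Komodakis and Tziritas (2007) compare $\alpha$-expansion with the LP by building dual solutions from maximum flows and rescaling them; see also Kolmogorov (2007). Kumar (2014) designs move-making algorithms that match the guarantees of LP rounding schemes. These works state their guarantees as approximation ratios. Our proof uses neither the flow network of a move nor the dual LP.

### 3.3 Level sets

Averaging a set function over the level sets of a vector gives its Lovász extension (Lovász, 1983). Level sets of the node marginals underlie the rounding of Kleinberg and Tardos (2002), as well as that of Lang et al. (2021a). It is also known that the Potts relaxation can be written as a sum of Lovász extensions, one per label (Chekuri and Ene, 2011; Pansari et al., 2018). We borrow this viewpoint, but no theorem from these papers. Our contribution is the choice of summands, in (2) below, each of which is visibly nonnegative at an expansion minimum.

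## 4 One inequality per label is enough

We first state the existence result, then the explicit version that implies it.

**Theorem 1** (Lang et al., 2021a). *Every expansion minimum of a Potts instance $\theta$ is a MAP solution of a Potts instance with the same node costs and with weights $\gamma_{uv}w_{uv}$, for some $\gamma\in[1,2]^E$.*

**Theorem 2** (Lang et al., 2021a). *Let $x$ be an expansion minimum of $\theta$. Let $\theta^x$ be the Potts instance with the same node costs and with weights*

$$
w^x_{uv}=\begin{cases}w_{uv}&x(u)\ne x(v),\\ 2w_{uv}&x(u)=x(v).\end{cases}
$$

*Then $\langle\theta^x,x\rangle\le\langle\theta^x,y\rangle$ for every $y\in L(G)$. In particular, $x$ is a MAP solution of $\theta^x$, and the local LP relaxation is tight on $\theta^x$.*

*Proof.* Let $c_{uv}=w_{uv}\,\mathbb I[x(u)\ne x(v)]$ be the cost that $x$ pays on the edge $uv$. This cost is the same in $\theta$ and in $\theta^x$, and

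$$
w^x_{uv}=2w_{uv}-c_{uv}. \tag{1}
$$

For a label $\alpha$ and a vector $s\in[0,1]^V$, we claim that

$$
F_\alpha(s):=\sum_{u}\big(\theta_u(\alpha)-\theta_u(x(u))\big)s_u+\sum_{uv}\Big[(w_{uv}-c_{uv})(s_u+s_v)-w^x_{uv}\min(s_u,s_v)\Big]\ \ge\ 0. \tag{2}
$$

First let $s\in\{0,1\}^V$, and give the label $\alpha$ to the nodes with $s_u=1$. The first sum in (2) is the change in node cost. An edge with zero, one, or two selected endpoints changes its cost in $\theta$ by at most

$$
0,\qquad w_{uv}-c_{uv},\qquad -c_{uv},
$$

respectively. By (1), these are exactly the values of the bracket. So $F_\alpha(s)$ is at least the change in objective, which is nonnegative because $x$ is an expansion minimum.

For general $s$, put $s^t_u=\mathbb I[s_u>t]$. Over $t\in[0,1]$, the functions $s^t_u$ and $\min(s^t_u,s^t_v)$ integrate to $s_u$ and $\min(s_u,s_v)$. Hence $F_\alpha(s)=\int_0^1F_\alpha(s^t)\,dt\ge0$, proving the claim.

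Now let $y\in L(G)$. Apply (2) with $s_u=y_u(\alpha)$ and sum over $\alpha$. Since $\sum_\alpha y_u(\alpha)=1$ and $\min(y_u(\alpha),y_v(\alpha))\ge y_{uv}(\alpha,\alpha)$, we get

$$
0\le\sum_u\Big(\sum_\alpha\theta_u(\alpha)y_u(\alpha)-\theta_u(x(u))\Big)+\sum_{uv}\Big[2(w_{uv}-c_{uv})-w^x_{uv}\sum_\alpha y_{uv}(\alpha,\alpha)\Big].
$$

By (1), the last bracket equals $w^x_{uv}\sum_{i\ne j}y_{uv}(i,j)-c_{uv}$. The right-hand side is therefore $\langle\theta^x,y\rangle-\langle\theta^x,x\rangle$. $\qquad\blacksquare$

Theorem 1 follows by taking $\gamma_{uv}=1+\mathbb I[x(u)=x(v)]$.

## 5 Where did the rounding analysis go?

The proof of Theorem 2 in Lang et al. (2021a, Appendix A) has three main components. Our argument keeps its use of thresholds but needs none of the three.

1. **The mixture.** That proof replaces an optimal LP solution $y$ by $(1-\epsilon)x+\epsilon y$ with $\epsilon<1/k$, so that a single random expansion can reproduce the node marginals. A convexity argument later returns to $y$. We add up changes in objective, so we need no distribution over labelings with prescribed marginals. The level sets of different labels may overlap or miss nodes. It matters only that each node is selected with total weight one.

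2. **The rounding lemma.** That proof computes the probabilities of three events: a node receives a given label, an uncut edge becomes cut, and a cut edge becomes uncut. Each calculation must account for the chosen label being a node's current label. We count *selected* endpoints, whether or not their labels change. The only facts about an edge needed for (2) are that it costs at most $w_{uv}$ and that it costs nothing when its endpoints agree.

3. **The metric form of the LP.** Those probabilities are bounded using $\ell_1$ distances between node marginals. They are converted to LP costs by a cited formula for the optimal coupling on an edge. We use only the fact that a joint probability is at most each of its marginals.

A separate combinatorial proof is also unnecessary. To compare $x$ only with ordinary labelings, delete the paragraph containing the integral.

The rounding proof gives one further fact: for any labeling $x$ and any $\epsilon<1/k$, some expansion gains an $\epsilon$ fraction of the gap between $x$ and the LP optimum of $\theta^x$. The short proof retains this.

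**Proposition 3.** *Let $x$ be any labeling, define $\theta^x$ as in Theorem 2, and let $\Delta_\alpha\ge0$ be the largest decrease in the objective $\theta$ achieved by an $\alpha$-expansion of $x$. Then*

$$
\sum_{\alpha}\Delta_\alpha\ \ge\ \langle\theta^x,x\rangle-\min_{y\in L(G)}\langle\theta^x,y\rangle .
$$

The proof also applies to higher-order Potts terms of the kind studied by Kohli et al. (2007), for which Gould et al. (2009) gave approximation bounds. Here each $e\in E$ is a set of at least two nodes. It costs $0$ if its nodes share a label and $w_e\ge0$ otherwise. The local LP has a distribution $y_e$ on $[k]^e$ with marginals $y_u$ for $u\in e$.

**Proposition 4.** *Theorem 2 holds for these instances, with $w^x_e=|e|\,w_e$ if $x$ is constant on $e$ and $w^x_e=w_e$ otherwise.*

Appendix A gives the small changes needed for both propositions.

## 6 Conclusion

We have shown that the global optimality of expansion minima in a perturbed instance, together with LP tightness, follows by adding $k$ inequalities. The proof also shows where the perturbation comes from. Selecting one endpoint of an edge can raise its cost by $w_{uv}-c_{uv}$. Charging this once for each endpoint, on top of the current cost, gives the weight $c_{uv}+2(w_{uv}-c_{uv})=w^x_{uv}$.

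## A Proofs of Propositions 3 and 4

*Proof of Proposition 3.* The proof of Theorem 2 uses local optimality once, to say that an $\alpha$-expansion changes the objective by at least $0$. For arbitrary $x$, the change is at least $-\Delta_\alpha$. Thus $F_\alpha(s)\ge-\Delta_\alpha$ on $\{0,1\}^V$, and by integration on $[0,1]^V$. Summing over $\alpha$ as before gives $\langle\theta^x,y\rangle-\langle\theta^x,x\rangle\ge-\sum_\alpha\Delta_\alpha$ for every $y\in L(G)$. $\qquad\blacksquare$

*Proof of Proposition 4.* Let $c_e\in\{0,w_e\}$ be the cost that $x$ pays on $e$. It is the same in both instances, and $w^x_e=c_e+|e|(w_e-c_e)$. Replace the bracket in (2) by

$$
(w_e-c_e)\sum_{u\in e}s_u-w^x_e\min_{u\in e}s_u .
$$

For $s\in\{0,1\}^V$, this equals $0$ if no node of $e$ is selected, equals $-c_e$ if all are selected, and is at least $w_e-c_e$ otherwise. So it bounds the change in the cost of $e$ from above, and integration again gives $F_\alpha\ge0$ on $[0,1]^V$. With $s_u=y_u(\alpha)$, the new bracket sums over $\alpha$ to at most

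$$
|e|(w_e-c_e)-w^x_e\sum_\alpha y_e(\alpha,\dots,\alpha)=w^x_e\Big(1-\sum_\alpha y_e(\alpha,\dots,\alpha)\Big)-c_e .
$$

This is the perturbed cost of $y$ on $e$ minus that of $x$. The node terms are unchanged, so $\langle\theta^x,y\rangle-\langle\theta^x,x\rangle\ge0$. $\qquad\blacksquare$
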